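# Train Now or Serve Now? Tight Competitive Ratios for Federated Learning with Inference Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client that serves a model while helping to train it can postpone inference requests and spend the freed computation on training. Every client benefits from the better model, but only the postponing client can clear the resulting backlog. We ask how much is lost by making these decisions without knowing future demand. We study a fluid model in which the error depends on the total training work, the cost is inference error plus waiting time, and each client's inference load is at most $1-\delta$. For one client with a known learning curve, nothing is lost. For $N\ge2$ clients of equal capacity, the optimal competitive ratio is $\Theta(\min\{\sqrt{N/\delta},\delta^{-2/3}\})$. The lower bound holds for centralized randomized algorithms that know the learning curve. The $\delta^{-2/3}$ upper bound is attained by a deterministic local rule that does not know the curve and changes one parameter once, on a signal from the server. Without such coordination, the optimal ratio is $\Theta(1/\delta)$. For convex learning curves, the optimal ratio is $\Theta(\delta^{-1/2})$, and a closed-form policy guarantees a ratio below $3.55$ at 90% load.

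## I. Introduction

Edge applications often keep answering users while federated learning (FL) upgrades their model. Han, Wang, Jiao, and Huang [1] formulated this coexistence as a joint optimization problem. Each client divides its computation between training and a queue of inference requests, and each request is charged the error of the model that answers it. They observed that clients prefer to serve late, when the model is better, and used queue stability to limit this tendency.

A client with waiting requests faces the following tradeoff.

- **Cost of serving now:** The requests receive the current error, and the computation they use slows training for the whole federation.
- **Cost of training now:** The requests wait. If demand at this client stays high, the backlog also delays many later requests.

Stability does not tell us how well an algorithm resolves this tradeoff during an upgrade. We therefore compare it with a schedule that knows all arrivals in advance.

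**Key question:** *How much does a federation lose by dividing computation between training and inference without knowing future demand, and how much coordination is needed to minimize that loss?*

Two difficulties arise.

- **Challenge 1: Errors depend on the schedule.** The offline schedule may obtain a much better model much earlier. The two schedules can therefore charge very different errors to the same request.
- **Challenge 2: Training is shared, but backlog is local.** The offline schedule postpones requests at clients that are about to become idle. An online algorithm cannot identify these clients, and a backlog at the wrong client takes up to $1/\delta$ times as long to clear.

For the first challenge, we use conservation of computation: a schedule that is ahead in training has a correspondingly longer total queue. For the second, we bound how far each online queue can exceed its offline counterpart. The bound suggests that clients should be patient at first and become less patient together.

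Our contributions are the following.

- **Optimal competitive ratio.** We determine the ratio up to an absolute constant for every load and every number of equal-capacity clients.
- **Online algorithm design.** A two-phase algorithm is $10\delta^{-2/3}$-competitive for any number of clients, any capacities, and an unknown learning curve.
- **Closed-form policy for convex curves.** Training until the slope of the curve reaches an explicit threshold, and then giving priority to inference, has the optimal order $\delta^{-1/2}$.
- **Value of coordination.** Autonomous clients, which react only to their own requests and the observed error, cannot beat order $1/\delta$.

| Setting | Optimal competitive ratio |
|---|---|
| One client, known curve | $1$ |
| $N\ge2$, any capacities, convex curves | $\Theta(\delta^{-1/2})$ |
| $N\ge2$, equal capacities, general curves | $\Theta(\min\{\sqrt{N/\delta},\delta^{-2/3}\})$ |
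| The same, with autonomous clients | $\Theta(1/\delta)$ |

## II. Related Work

The closest work is [1], from which we take the service queues, the linear computation constraint, and the service-weighted error objective. Its FedLS algorithm has a bound on constraint violation. DART-FL [2] treats multitask demand, allocates inference capacity in proportion to the backlog, and proves queue stability. Li et al. [3] optimize accuracy, latency, and energy by reinforcement learning. Cai, Zhou, and Huang [4] prove a competitive ratio for colocated retraining and inference on one server. Their accuracy curve is concave, and requests are answered in the slot in which they arrive. *However, these guarantees do not compare the error and delay of a federation with those of the offline optimum.*

Online scheduling offers related objectives and techniques. Flow time plus rejection penalties is studied in [5], [6]. In speed scaling, a standard rule spends energy at a rate proportional to the backlog [7], [8]. We borrow this balancing idea with error in place of energy, which gives a service rule of the same clipped proportional form as in [2]. Prolonging a backlog with a stream of arrivals is a standard lower-bound device [9]. *However, in these problems, postponing work on one machine does not improve the quality of service on the others.*

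We know of no earlier competitive upper or lower bound for federated training with inference queues.

## III. Online Joint Training and Inference Problem

We describe the system in Sec. III-A, the decisions in Sec. III-B, and the cost in Sec. III-C. Sec. III-D states the problem and the main theorem.

### A. System Model

**Clients.** Time is continuous. Client $n\in\{1,\dots,N\}$ owns a fraction $w_n>0$ of the total computation capacity, with $\sum_n w_n=1$. Work at a client is measured in that client's computation time. Omitting a client superscript denotes the weighted sum, as in $\Lambda_t=\sum_n w_n\Lambda_t^n$.

**Requests.** Inference work arrives at client $n$ at a measurable rate $\lambda_t^n\ge0$ and is served in arrival order. The cumulative arrivals are $A_t^n=\int_0^t\lambda_s^n\,ds$. Arrivals cease at a finite, unannounced time.

### B. Clients' Decisions

Client $n$ chooses a service rate $\mu_t^n\in[0,1]$ and trains at rate $q_t^n=1-\mu_t^n$. Its served work and queue length are
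$$X_t^n=\int_0^t\mu_s^n\,ds,\qquad \Lambda_t^n=A_t^n-X_t^n.$$
The total training work is
$$S_t=\int_0^t q_s\,ds=t-X_t.\tag{1}$$
We say that a client *serves first* if it uses $\mu_t^n=1$ when its queue is nonempty and $\mu_t^n=\lambda_t^n$ otherwise.

### C. Inference Performance Characterization

**Assumption 1.** *The load and the model error satisfy the following.*

- *(Peak load) For a known $\delta\in(0,1)$, we have $\lambda_t^n\le\rho:=1-\delta$.*
- *(Learning curve) The error is $G_t=g(S_t)$, where $g:[0,\infty)\to[0,\infty)$ is non-increasing, right-continuous, and Lipschitz between finitely many jumps.*

The curve may have plateaus and sudden drops. The inference error and the waiting cost of client $n$ are
$$M^n=\int_0^\infty\mu_t^nG_t\,dt,\qquad D^n=\int_0^\infty\Lambda_t^n\,dt.$$

**Relation to the model of [1].** We isolate the competition for computation, so we omit communication costs and time-averaged budgets. We also charge for waiting instead of requiring only stability. In [1], $G_t$ is a particular convergence bound. With a common participation probability $q$ and a learning rate proportional to $q$, that bound has the form $c_1/(qt)+c_2$, a convex function of training work. Assumption 1 allows general curves, but it treats the training work of different clients as interchangeable. Sec. IV-E covers bursty arrivals and stale models.

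### D. Problem Formulation

The problem is
$$\mathbf P:\quad\min_{\mu}\ J:=M+D\qquad\text{s.t.}\quad 0\le\mu_t^n\le1,\quad\Lambda_t^n\ge0,\quad\forall n,t.$$
Any relative price of error and delay can be absorbed into $g$. A star marks the quantities of a *comparator*, which is any feasible schedule of finite cost for the same instance.

**Definition 1.** *An online algorithm observes arrivals and model errors only up to the present. It is $R$-competitive if $\mathbb E[J]\le RJ^*$ for every fixed instance and every comparator.*

**Theorem 1.** *Let $N\ge2$, $w_n=1/N$, and*
$$R(N,\delta)=\min\{\sqrt{N/\delta},\ \delta^{-2/3}\}.$$
*Under Assumption 1, there is a deterministic $10R(N,\delta)$-competitive algorithm that is not given $g$. Every randomized online algorithm has ratio at least $R(N,\delta)/400$, even if it is given $g$ in advance.*

Sec. IV proves the upper bound, and Sec. V proves the lower bound.

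## IV. Algorithm Design and Analysis

Sec. IV-A develops the comparison with an offline schedule. Secs. IV-B and IV-C give algorithms for large and small federations. Sec. IV-D treats convex curves, and Sec. IV-E gives two extensions. We write $v_+=\max\{v,0\}$, and statements about rates hold almost everywhere.

### A. Comparison with an Offline Schedule

#### 1) Cost per Request

Let $r^n(x)$, $T^n(x)$, and $T(x)$ be the first times at which $A_t^n$, $X_t^n$, and $X_t$ reach $x$. Here $T$ is defined from the aggregate $X_t$ and is not a weighted sum. A schedule of finite cost has $\Lambda_t\to0$, so (1) and a change of variables give
$$M=\int_0^{A_\infty}g(T(x)-x)\,dx,\qquad D^n=\int_0^{A_\infty^n}\big(T^n(x)-r^n(x)\big)\,dx.\tag{2}$$

**Proposition 1.** *For $N=1$ and known $g$, there is a $1$-competitive algorithm.*

**Proof.** Put $\ell(x)=r^1(x)-x$ and $\sigma(x)=T(x)-x$. By (2),
$$J=\int_0^{A_\infty}\big[\sigma(x)+g(\sigma(x))-\ell(x)\big]\,dx.$$
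Every schedule has $\sigma\ge\ell$, and every non-decreasing $\sigma\ge\ell$ defines a schedule. Choose $\sigma(x)$ as the smallest minimizer of $s+g(s)$ over $s\ge\ell(x)$. It exists because $g$ is nonnegative and lower semicontinuous. It is non-decreasing because $\ell$ is, and it is known when request $x$ arrives. This choice minimizes the integrand for every $x$. ∎

#### 2) Inference Error

The next lemma charges online error either to offline error or to offline delay.

**Lemma 1.** *Let $\theta>0$. If $0\le\nu_t\le\mu_t$ and $\nu_tG_t\le\Lambda_t/\theta$, then*
$$\int_0^\infty\nu_tG_t\,dt\le M^*+D^*/\theta.$$

**Proof.** When $X_t>X_t^*$, we have $\Lambda_t<\Lambda_t^*$. These times contribute at most $D^*/\theta$.

When $X_t\le X_t^*$, we have $T^*(X_t)\le t$, and hence
$$\nu_tG_t\le\mu_t\,g\big(T^*(X_t)-X_t\big).$$
By the substitution $x=X_t$ and (2), these times contribute at most $M^*$. ∎

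#### 3) Service Queues

The comparator cannot reach a given training level much sooner than the algorithm unless the algorithm has already served much work. This limits the gap between their queues.

**Lemma 2.** *Whenever $G_t>0$,*
$$\Lambda_t^n-\Lambda_t^{n*}\le M^{n*}/G_t+X_t-X_t^n.$$

**Proof.** For $s\le S_t$, we have $S_s^*\le s\le S_t$, so $G_s^*\ge G_t$. The comparator therefore serves at most $M^{n*}/G_t$ at client $n$ by time $S_t$. Between times $S_t$ and $t$, it serves at most $t-S_t=X_t$ more. The claim follows from $\Lambda_t^n-\Lambda_t^{n*}=X_t^{n*}-X_t^n$. ∎

A bound on this gap controls the waiting cost over the whole horizon.

**Lemma 3.** *Let $h_t\ge0$ be non-increasing, and let $z\ge0$. Suppose that $\mu_t^n=1$ whenever $\Lambda_t^n>h_t$, and that $\Lambda_t^n-\Lambda_t^{n*}\le z$ whenever $\Lambda_t^n\le h_t$. Then*
$$D^n\le\int_0^\infty\min\{\Lambda_t^n,h_t\}\,dt+2D^{n*}+\frac{2z^2}{\delta}.$$

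**Proof.** The gap $\Lambda_t^n-\Lambda_t^{n*}$ starts at zero. Whenever it exceeds $z$, we have $\mu_t^n=1$, so its derivative is $\mu_t^{n*}-1\le0$. Thus it never exceeds $z$.

It remains to integrate $(\Lambda_t^n-h_t)_+$. When $\Lambda_t^n\ge2z$, the gap bound gives $\Lambda_t^n\le2\Lambda_t^{n*}$. These times contribute at most $2D^{n*}$. The other times contribute
$$\int_0^{2z}\big|\{t:h_t<y<\Lambda_t^n<2z\}\big|\,dy,$$
where $|\cdot|$ is Lebesgue measure.

Fix $y$. Once $h_t<y$, this inequality holds forever. From then on, the queue decreases at rate at least $\delta$ whenever it exceeds $y$. The set above therefore has measure at most $(2z-y)/\delta$. Integrating over $y$ gives $2z^2/\delta$. ∎

### B. Two-Phase Algorithm

A client with *patience* $\theta$ uses the service rate
$$\mu_t^n=\min\Big\{1,\frac{\Lambda_t^n}{\theta G_t}\Big\},\tag{3}$$
and serves first if $G_t=0$. In both cases,
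$$\min\{\Lambda_t^n,\theta G_t\}=\theta\mu_t^nG_t.\tag{4}$$
The rule determines a trajectory. While $G_t>0$, it is locally Lipschitz in the state between jumps of $g$, and the monotone quantity $S_t$ crosses each jump at most once. The same applies to Algorithm 2 below.

> **Algorithm 1: Two-phase patience**
>
> 1. Every client starts with rule (3) and patience $\theta_1=\delta^{1/3}$.
> 2. At the first time $\tau$ with $X_\tau\ge\delta^{2/3}G_\tau$, the server broadcasts a signal.
> 3. From then on, every client uses patience $\theta_2=\delta^{2/3}$.

The server obtains $X_t=t-S_t$ from the training work it has aggregated, so it needs no queue reports. If the signal is never sent, we set $\tau=\infty$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 is $10\delta^{-2/3}$-competitive for all $N$ and all capacities.*

**Proof.** *Step 1: Error.* Since $\theta_2\le\theta_1$, equation (4) gives $\mu_tG_t\le\Lambda_t/\theta_2$ at all times. Apply Lemma 1 first to $\mu_t$ and then to $\mu_t\mathbf 1\{t<\tau\}$:
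$$M\le M^*+\frac{D^*}{\theta_2},\qquad\int_0^\tau\mu_tG_t\,dt\le M^*+\frac{D^*}{\theta_1}.\tag{5}$$
For $t<\tau$, we have $\int_0^t\mu_sG_s\,ds\ge X_tG_t\ge X_t^2/\theta_2$. Letting $t\uparrow\tau$ yields
$$X_\tau^2\le\theta_2\big(M^*+D^*/\theta_1\big).\tag{6}$$

*Step 2: Queue gap.* Let $h_t$ be the current patience times $G_t$. This function is non-increasing. Consider a time with $\Lambda_t^n\le h_t$.

If $t<\tau$, then $G_t>0$, and Lemma 2 gives
$$\Lambda_t^n-\Lambda_t^{n*}\le\min\Big\{\theta_1G_t,\ \frac{M^{n*}}{G_t}+X_\tau\Big\}\le X_\tau+\sqrt{\theta_1M^{n*}}.$$
If $t\ge\tau$, the gap is at most $h_t\le\theta_2G_\tau\le X_\tau$. Lemma 3 thus applies with $z=X_\tau+\sqrt{\theta_1M^{n*}}$.

*Step 3: Total cost.* Take the weighted sum of Lemma 3 over clients and use (4):
$$D\le\theta_1M+2D^*+\frac4\delta\big(X_\tau^2+\theta_1M^*\big).$$
Put $a=\delta^{-1/3}>1$, so that $\theta_1=1/a$ and $\theta_2=1/a^2$. Substituting (5) and (6) gives
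$$J\le(4a^2+4a+1+1/a)M^*+(5a^2+a+2)D^*\le10a^2J^*.\qquad∎$$

**Insights on the exponent.** The proof balances three losses. Serving too early in the second phase costs a factor $1/\theta_2$. Backlog built in the first phase costs $\theta_1/\delta$. Backlog built after the comparator has moved ahead in training costs $\theta_2/(\theta_1\delta)$. Their product is $\delta^{-2}$, and Algorithm 1 makes them equal.

### C. Common-Quota Algorithm for Small Federations

For small $N$, it pays to remove the term $X_t-X_t^n$ from Lemma 2. We do so by allowing a client to postpone requests only if no other client has trained less.

> **Algorithm 2: Common quota**
>
> 1. Set $\theta=\sqrt{N\delta}$ and $Y_0=0$.
> 2. The server raises the quota at rate $\dot Y_t=\min\{1,\max_n\Lambda_t^n/(\theta G_t)\}$, with $\dot Y_t=1$ if $G_t=0$.
> 3. Each client serves as much as the quota allows: $X_t^n=\min\{A_t^n,Y_t\}$.

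The schedule is feasible because $A_t^n$ and $Y_t$ are non-decreasing and $1$-Lipschitz.

**Theorem 3.** *Under Assumption 1, if $w_n=1/N$ and $N\delta\le1$, then Algorithm 2 is $4\sqrt{N/\delta}$-competitive.*

**Proof.** Put $U=\int_0^\infty G_t\dot Y_t\,dt$ and $\nu_t=\mathbf 1\{G_t>0\}\dot Y_t/N$. If $\nu_t>0$, a longest queue is nonempty and is served at rate $\dot Y_t$. Hence $\nu_t\le\mu_t$. Also,
$$\nu_tG_t\le\frac{\max_n\Lambda_t^n}{N\theta}\le\frac{\Lambda_t}{\theta}.$$
Lemma 1 gives $U\le N(M^*+D^*/\theta)$.

For each $v\ge0$, the set $\{t:G_t>v\}$ is an initial interval. Call its length $t(v)$. Since $X_t^n\le Y_t$,
$$M^n=\int_0^\infty X^n_{t(v)}\,dv\le\int_0^\infty Y_{t(v)}\,dv=U.$$

Now take $h_t=\theta G_t$. If $\Lambda_t^n>h_t$, then $\mu_t^n=\dot Y_t=1$. If $0<\Lambda_t^n\le h_t$, then $X_t^n=Y_t\ge X_t$, and Lemma 2 gives
$$\Lambda_t^n-\Lambda_t^{n*}\le\min\{\theta G_t,M^{n*}/G_t\}\le\sqrt{\theta M^{n*}}.$$
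The last bound is trivial if $\Lambda_t^n=0$. Moreover, $\min\{\Lambda_t^n,h_t\}\le\theta G_t\dot Y_t$. Lemma 3 therefore gives
$$J\le(1+\theta)N\big(M^*+D^*/\theta\big)+2D^*+2\theta M^*/\delta.$$
We have $\theta\le1$ and $N\le N/\theta=\theta/\delta=\sqrt{N/\delta}$. The coefficients of $M^*$ and $D^*$ are thus both at most $4\sqrt{N/\delta}$. ∎

If $\sqrt{N/\delta}\le\delta^{-2/3}$, then $N\delta\le1$. Theorems 2 and 3 therefore prove the upper bound in Theorem 1.

### D. Closed-Form Policy for Convex Learning Curves

Suppose that training has diminishing returns, so $g$ is convex. Define
$$\kappa=\frac12+\sqrt{\frac14+\frac\rho\delta},\qquad\text{so that}\qquad\kappa(\kappa-1)=\frac\rho\delta.\tag{7}$$

> **Algorithm 3: Train to a slope**
>
> 1. All clients only train until the first time $t_0$ at which the right derivative of $g$ is at least $-\kappa$.
> 2. From then on, all clients serve first.

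**Theorem 4.** *Under Assumption 1, if $g$ is convex, then Algorithm 3 is $\kappa$-competitive for all $N$ and all capacities.*

Here $\kappa\le\delta^{-1/2}+1/2$. It equals the golden ratio at 50% load and is below $3.55$ at 90% load.

**Proof.** By convexity, $g$ is $\kappa$-Lipschitz on $[t_0,\infty)$, and
$$g(s)\ge g(t_0)+\kappa(t_0-s)\qquad\text{for }s\le t_0.\tag{8}$$
Define
$$E^n=\int_0^{t_0}\mu_t^{n*}G_t^*\,dt,\qquad P^n=\int_0^\infty(X_t^n-X_t^{n*})_+\,dt.$$

*Step 1: The comparator's cost at one client.* Fix $n$ and put $z=X_{t_0}^{n*}$. Under Algorithm 3, request $x$ waits
$$W(x)=\big(t_0+x-r^n(x)\big)_+.$$
Under the comparator, it waits $W^*(x)=T^{n*}(x)-r^n(x)$. Computing the area between the two service curves in both directions gives $\int(W^*-W)_+\,dx=P^n$. Hence $\int\min\{W,W^*\}\,dx=D^{n*}-P^n$.

If $x>z$, then $T^{n*}(x)\ge t_0+x-z$, so $\min\{W,W^*\}\ge(W-z)_+$.

If $x\le z$, then $T^{n*}(x)=t_0+x-z-e$ for some $e\ge0$. In this case, $\min\{W,W^*\}=W^*=(W-z)_+-e$. By (8) and $S_t^*\le t$, the comparator's error on this request is at least $g(t_0)+\kappa(z-x+e)$.

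Integrating both cases and using $\kappa\ge1$ gives
$$D^{n*}-P^n+E^n\ge\int(W-z)_+\,dx+zg(t_0)+\frac{\kappa z^2}{2}.\tag{9}$$

*Step 2: Delay.* For $v\ge0$, let $\psi(v)=\big(v-\kappa(v-z)_+\big)_+$. Its graph is a triangle of height $z$ and base $\kappa z/(\kappa-1)$. Since $\lambda_t^n\le\rho$, the function $t_0+x-r^n(x)$ falls by at least $\delta/\rho$ per unit of $x$. By (7),
$$D^n-\kappa\int(W-z)_+\,dx\le\int\psi(W(x))\,dx\le\frac\rho\delta\cdot\frac{\kappa z^2}{2(\kappa-1)}=\frac{\kappa^2z^2}{2}.$$
Combine this with (9) and take the weighted sum over clients:
$$D+\kappa X_{t_0}^*g(t_0)\le\kappa(D^*-P+E).\tag{10}$$

*Step 3: Error.* Use the aggregate formula (2). The algorithm has $T(x)-x\ge t_0$ for $x>0$. For $x\le X_{t_0}^*$, bound its error by $g(t_0)$. For larger $x$, use
$$g(T(x)-x)\le g(T^*(x)-x)+\kappa\big(T^*(x)-T(x)\big)_+.$$
The comparator's error on these larger $x$ is $M^*-E$. Also, $\int(T^*-T)_+\,dx=\int(X_t-X_t^*)_+\,dt\le P$. Thus
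$$M\le X_{t_0}^*g(t_0)+M^*-E+\kappa P.$$
Adding (10) and using $E\le M^*$ gives
$$J\le\kappa D^*+M^*+(\kappa-1)E\le\kappa J^*.\qquad∎$$

### E. Bursty Arrivals and Stale Models

The peak-load assumption can be exchanged for a restriction on the comparator, in the spirit of resource augmentation [10].

**Corollary 1.** *Let $R$ be the ratio in Theorem 2, 3, or 4.*

1. *For arbitrary finite arrivals, including batches, ratio $R$ is achievable against all comparators with $\mu_t^{n*}\le\rho$.*
2. *If clients follow the same schedule but answer with cached models of error at most $cG_t$, where $c\ge1$, the ratio is at most $cR$.*

**Proof.** For the first claim, pass each client's arrivals through a buffer with cumulative output
$$\widetilde A_t^n=\inf_{0\le s\le t}\{A_{s-}^n+\rho(t-s)\},$$
where $A_{0-}^n=0$. Run the algorithm on $\widetilde A$, whose rate is at most $\rho$. A comparator with $\mu_t^{n*}\le\rho$ has $X_t^{n*}\le\widetilde A_t^n$, so it is feasible for $\widetilde A$. Returning to the original arrivals adds the same amount $\int(A_t-\widetilde A_t)\,dt$ to both costs, which preserves the ratio.

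For the second claim, $D$ is unchanged and $M$ grows by a factor of at most $c$. ∎

For example, refreshing the serving model only when the global error halves loses at most a factor of two, however old the cached model becomes.

## V. Lower Bounds

In place of experiments, we construct instances showing that the orders above cannot be improved.

### A. Setup

#### 1) Instances

The *step curve* $g_u$ equals $1$ on $[0,u)$ and $0$ afterwards.

To *pin* a group of clients at time $t$ means to give each of them arrival rate $\rho$ on $[t,t+t/\delta]$. Suppose the group has total weight $p$ and weighted backlog $b$ at time $t$. Then $b\le pt$, and the backlog falls at rate at most $p\delta$ while the group is pinned. Every continuation therefore has
$$D\ge\frac{b^2}{2p\delta}.\tag{11}$$

For randomized algorithms, we use two instances that share a curve and agree until some time. Suppose they have comparators of cost at most $c_1$ and $c_2$. If every behavior on the common prefix forces $J_1/c_1+J_2/c_2\ge r$, then taking expectations shows that the competitive ratio is at least $r/2$. All unspecified arrival rates below are zero.

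#### 2) Baseline

We call a deterministic algorithm *autonomous* if it is not given $g$ and all clients use the same rule of the following kind. The work that a client serves in the first $t$ time units after its first request depends only on its own arrivals and the model errors during those $t$ units. The rule may use $N$, $\delta$, and unlimited memory, but it has no common clock or signal.

This class contains every common feedback rule based on $\Lambda_t^n$ and $G_t$. One example is the threshold $\Lambda_t^n\ge VG_t$, to which the service rule of FedLS [1] reduces when models are fresh and the virtual computation queue is empty.

### B. Results

#### 1) General Learning Curves

**Theorem 5.** *Suppose some group of clients has weight $p\in[\delta^{1/3},1/2]$. Every randomized online algorithm has ratio at least $(p\delta)^{-1/2}/256$, even for a known step curve.*

**Proof.** Call the group $\mathcal A$ and its complement $\mathcal B$. Put $u=\sqrt{\delta/p}$, so that $u\le p\le1/2$, and let
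$$r=(p\delta)^{-1/2}=\frac1{pu}=\frac u\delta\le\frac p\delta.$$
Use the curve $g_u$. Group $\mathcal A$ receives rate $\rho$ on $[0,2u]$, and group $\mathcal B$ receives rate $\rho$ on $[u,2u]$. At time $2u$, instance 1 pins $\mathcal B$ and instance 2 pins $\mathcal A$.

*Comparator for instance 1.* All clients train until time $u$ and then serve first. There is no error, and $\mathcal B$ has no queue. Each queue in $\mathcal A$ is at most $u$ and is empty after time $3u$. The cost is at most $c_1=3pu^2$.

*Comparator for instance 2.* Group $\mathcal A$ always serves first. Group $\mathcal B$ trains until time $(1+2p)u\le2u$ and then serves first. By that time, the training work is at least $(1-p)(1+2p)u\ge u$. The error cost is therefore at most $2pu$. Each queue in $\mathcal B$ is at most $2pu$ and is empty outside $[u,3u]$. The cost is at most $2pu+4pu^2\le c_2:=4pu$.

*The online algorithm.* If $X_{2u}>u$, then $S_{2u}<u$, so all work served so far had error $1$. This gives $J_1/c_1\ge1/(3pu)=r/3$.

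Otherwise, since $\delta\le p^3\le p/4$,
$$\Lambda_{2u}\ge\rho(1+p)u-u\ge pu/2.$$
One of the groups thus has weighted backlog at least $pu/4$, and (11) applies.

- If it is $\mathcal B$, then $J_1\ge p^2u^2/(32\delta)$, so $J_1/c_1\ge p/(96\delta)\ge r/96$.
- If it is $\mathcal A$, then $J_2\ge pu^2/(32\delta)$, so $J_2/c_2\ge u/(128\delta)=r/128$.

In every case, $J_1/c_1+J_2/c_2\ge r/128$. ∎

**Proof of the lower bound in Theorem 1.** If $\delta>1/64$, then $R(N,\delta)<16$ and the claim is trivial. Otherwise, take $p=\lceil N\delta^{1/3}\rceil/N\ge\delta^{1/3}$. Either $p=1/N$ or $p\le2\delta^{1/3}$. In both cases, $p\le1/2$ and $(p\delta)^{-1/2}\ge R(N,\delta)/\sqrt2$. Theorem 5 completes the proof, since $256\sqrt2<400$. ∎

With unequal capacities and $\delta\le1/8$, two clients of weights $\delta^{1/3}$ and $1-\delta^{1/3}$ already force order $\delta^{-2/3}$.

#### 2) Convex Learning Curves

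**Theorem 6.** *For $N\ge2$ and any capacities, every randomized online algorithm has ratio at least $\delta^{-1/2}/64$, even for a known convex curve.*

**Proof.** The claim is trivial for $\delta>1/4$, so assume $\rho\ge3/4$. Put $k=\delta^{-1/2}$ and $g(s)=k(1-s)_+$. One client, of weight $p\le1/2$, receives rate $\rho$ on $[0,1/2]$. Instance 1 has no further arrivals, and instance 2 pins this client at time $1/2$.

In instance 1, training until time $1$ and then serving first costs at most $c_1=p$. In instance 2, always serving first gives $S_t\ge t/2$ and costs at most $p\int_0^2k(1-t/2)\,dt=pk=:c_2$.

The online error is at least $k/2$ on $[0,1/2]$. If the client serves at least $1/8$ in this interval, then $J_1/c_1\ge k/16$. Otherwise, its queue at time $1/2$ is at least $1/4$. Then (11) gives $J_2/c_2\ge1/(32\delta k)=k/32$. ∎

#### 3) Autonomous Clients

**Theorem 7.** *For $N\ge2$ and $w_n=1/N$, the optimal ratio among autonomous algorithms is $\Theta(1/\delta)$.*

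**Proof.** *Upper bound.* Use (3) with constant patience $1$. Lemma 1 gives $M\le J^*$. Since $X_tG_t\le M$, Lemma 2 shows that, whenever $0<\Lambda_t^n\le G_t$,
$$\Lambda_t^n-\Lambda_t^{n*}\le\min\{G_t,(M^{n*}+M)/G_t\}\le\sqrt{M^{n*}+M}.$$
Lemma 3 and (4) then give
$$J\le2M+2D^*+2(M^*+M)/\delta\le8J^*/\delta.$$

*Lower bound.* We may assume $\delta\le1/4$. Split the clients into groups $\mathcal A$ and $\mathcal B$, each of weight at least $1/3$. Let $d(t)$ be the work that the rule serves in its first $t$ time units when it sees arrival rate $\rho$ and error $1$ throughout. The function $d$ is continuous. Define
$$u=\inf\{t\ge\delta:d(t)\ge t/4\}.$$

*Case 1: $u=\infty$.* Use $g_1$. Give $\mathcal A$ rate $\rho$ on $[0,1]$ and pin it at time $1$. Each of its queues is then at least $1/2$. If $\mathcal A$ has weight $p$, (11) gives $J\ge p/(8\delta)$. Always serving first has $S_t\ge t/3$ and costs at most $3p$. The ratio is at least $1/(24\delta)$.

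*Case 2: $u\le12\delta$.* Use $g_u$ and give all clients rate $\rho$ on $[0,u]$. Then $M\ge d(u)\ge u/4$. Training until time $u$ and then serving first costs at most $u^2$. The ratio is at least $1/(48\delta)$.

*Case 3: $12\delta<u<\infty$.* Use $g_u$. Give $\mathcal A$ rate $\rho$ on $[0,u]$. Give $\mathcal B$ rate $\rho$ on $[u,13u/12]$, and then pin it. Training until time $u$ and then serving first again costs at most $u^2$, because $\mathcal B$ never has a queue.

The algorithm has $X_u\ge u/12$, so its error remains $1$ before time $13u/12$. Since $\delta<u/12<u$, each client in $\mathcal B$ serves $d(u/12)<u/48$ by that time. Its queue is then at least $u/16-u/48=u/24$. By (11), $J\ge u^2/(3456\delta)$, so the ratio is at least $1/(3456\delta)$. ∎

Case 3 shows why the signal in Algorithm 1 helps. An autonomous client whose requests begin late is as patient as the first clients were, although the comparator has already finished training. The signal tells it to build a smaller backlog.

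## VI. Conclusion

We determined the cost of not knowing future demand when federated training shares computation with queued inference. A single client with a known curve can be exactly optimal. Several clients cannot, because the best place to hold a backlog depends on future arrivals. For equal capacities, the optimal ratio is $\Theta(\min\{\sqrt{N/\delta},\delta^{-2/3}\})$. It falls to $\Theta(\delta^{-1/2})$ for convex curves and rises to $\Theta(1/\delta)$ for autonomous clients.

These results concern a fluid model in which training work is interchangeable. We have not determined the ratio when the error depends on which clients trained, or when communication budgets bind as in the full problem of [1].

## References

[1] P. Han, S. Wang, Y. Jiao, and J. Huang, "Federated learning while providing model as a service: Joint training and inference optimization," in *IEEE INFOCOM*, 2024. arXiv:2312.12863.

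[2] Y. Xie, P. Yu, G. Yuan, X. Lin, and N. Mi, "DART-FL: Burst-aware multitask federated learning under dynamic inference demand at the edge," arXiv:2608.27713, 2026.

[3] Z. Li, J. Cai, C. Yang, and H. Gao, "Joint optimization of training and inference in federated edge learning via constrained multi-objective deep reinforcement learning," arXiv:2605.25916, 2026.

[4] H. Cai, Z. Zhou, and Q. Huang, "Online resource allocation for edge intelligence with colocated model retraining and inference," in *IEEE INFOCOM*, 2024. arXiv:2405.16029.

[5] N. Bansal, A. Blum, S. Chawla, and K. Dhamdhere, "Scheduling for flow-time with admission control," in *ESA*, 2003.

[6] S.-H. Chan, T.-W. Lam, and L.-K. Lee, "Scheduling for weighted flow time and energy with rejection penalty," in *STACS*, 2011, pp. 392–403.

[7] S. Albers and H. Fujiwara, "Energy-efficient algorithms for flow time minimization," *ACM Transactions on Algorithms*, vol. 3, no. 4, 2007.

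[8] N. Bansal, K. Pruhs, and C. Stein, "Speed scaling for weighted flow time," in *ACM-SIAM SODA*, 2007.

[9] S. Leonardi and D. Raz, "Approximating total flow time on parallel machines," in *ACM STOC*, 1997.

[10] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *Journal of the ACM*, vol. 47, no. 4, pp. 617–643, 2000.
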